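# When a Single Private Sample Forces Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the attacker–defender game of Miehling, Dong, Langbort, and Başar when the attacker's single private sample equals the quality of the uncertain target plus noise. In the original Bernoulli game, pure equilibria disappear once the capture cost is large. We determine exactly when this happens for symmetric, totally positive noise, assuming a prior with finite mean and Lipschitz log-density. Such noise is a Gaussian term plus independent Laplace terms of scales $\lambda_1\ge\lambda_2\ge\cdots$. If the Gaussian term is present or $\sum_k k\lambda_k=\infty$, then at every capture cost the equilibrium is unique and pure, with finitely many switching points. Otherwise, at every sufficiently large cost, both players randomize on an interval in every equilibrium. We also show that, for suitable noise of the first kind, the number of switching points grows faster than any prescribed function of the cost.

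## I. INTRODUCTION

An attacker who acts on what it has learned becomes predictable to a defender who already knows the truth. Miehling, Dong, Langbort, and Başar [1] isolate this tension in a game with two targets. The defender knows the reward distribution of the uncertain target, while the attacker sees one private draw from it. For Bernoulli rewards, they show that there is at most one pure equilibrium and that each player uses at most one threshold in it. They observe that pure equilibria vanish when capture is costly, and they note that other reward distributions could be used.

We ask how far these conclusions extend to other distributions. One might suspect that pure equilibria vanish only because a Bernoulli sample is too coarse. A continuous sample contains plenty of noise, and the attacker could imitate a coin toss by alternating quickly between targets as the sample varies. However, the defender knows the law of the sample and exploits any bias that remains. Whether the attacker can do without a real coin turns out to depend on the smoothness of the noise, through an explicit series.

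### A. Background & Related Work

Pure equilibria exist in games with finitely many actions under atomlessness and independence assumptions on private information [2], [3]. Without independence they can fail to exist [2], although approximate purification holds much more generally [4]. Here the types are correlated, and these results do not decide whether an exact pure equilibrium exists.

Total positivity was applied to zero-sum games by Karlin [5], who proved that games with analytic bell-shaped kernels have finitely supported optimal strategies. Related questions concern the growth of optimal supports for the Gaussian kernel [6]–[8]. For Gaussian noise, the positive half of our theorem follows from a standard analyticity argument of this kind. That argument stops working well before our threshold is reached.

In optimal control, infinitely many switches preceding a singular arc are known as Fuller's phenomenon [9], [10]. An example of infinite switching for a parabolic equation is given in [11]. Our game can be read as a control problem of possibly infinite order, in which randomization is a singular arc. We are not aware of an earlier criterion like ours in either literature.

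The proofs use several classical ideas: the theory of Pólya frequency functions [12]–[14], canonical functions with few sign changes [15], the local energy method for dead cores [16], and cutoffs built from repeated averaging [17]. The heuristic of a slowly varying frequency in Section III-A is in the spirit of [6].

### B. Contribution

For symmetric, totally positive noise and priors with finite mean and Lipschitz log-density, we give a necessary and sufficient condition for pure equilibria to exist at all capture costs (Theorem 1). We then give a lower bound on the number of switching points for a family of noises that satisfy the condition (Theorem 2). It shows that no bound in terms of the capture cost holds for all such noises, even though the equilibrium is unique and pure.

## II. THE GAME MODEL

There are two targets, $a$ and $b$. The quality $p\in\mathbb R$ of target $a$ is drawn from a common prior and is known only to the defender. The attacker privately observes $\theta=p+Z$, where $Z$ is independent of $p$. The players then choose targets simultaneously.

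We make two assumptions throughout.

**Prior.** The prior has finite mean and a positive density whose logarithm is Lipschitz. Logistic priors, Laplace priors, and Student priors with finite mean are examples.

**Noise.** The density $\varphi$ of $Z$ has Fourier transform
$$
\hat\varphi(\nu)=e^{-\lambda_0^2\nu^2/2}\prod_{k\ge1}\frac1{1+\lambda_k^2\nu^2},
$$
where $\lambda_0\ge0$, $\lambda_1\ge\lambda_2\ge\cdots\ge0$, and $0<\sum_{k\ge0}\lambda_k^2<\infty$. By Schoenberg's theorem [12], these are exactly the even densities for which the kernel $\varphi(\theta-p)$ is totally positive.

### A. Subjective Payoffs & Costs

As in [1], target $a$ has expected reward $Rp$ and target $b$ has reward $\gamma R$, where $R>0$. The attacker pays $c>0$ if the defender picks the same target. Given $p$, the attacker's payoffs, which are also the defender's costs, are as follows.

| | defend $a$ | defend $b$ |
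|---|---|---|
| attack $a$ | $Rp-c$ | $Rp$ |
| attack $b$ | $\gamma R$ | $\gamma R-c$ |

The attacker evaluates this table with $\mathbb E[p\mid\theta]$ in place of $p$ when the defender's action is fixed, and in general averages it over its posterior.

### B. Best Response Functions

Strategies are measurable functions $\sigma_{\rm A}(\theta)$ and $\sigma_{\rm D}(p)$ giving the probability of choosing $a$. We identify strategies that agree almost everywhere (a.e.). A strategy is *pure* if its values lie in $\{0,1\}$. Its *switching points* are the points where it changes target.

Let $A=c/R$, let $\mu$ be the density of $p-\gamma$, and write $Kv=\varphi*v$. Define
$$
x(t)=2\sigma_{\rm A}(\gamma+t)-1,\qquad g(t)=2\sigma_{\rm D}(\gamma+t)-1,
$$
$$
u(t)=\mu(t)\,\big(t-Ag(t)\big),\qquad f=Kx,\qquad h=Ku .
$$
Thus $f$ is the attacker's bias toward $a$ as seen by the defender. The function $h$ is a positive multiple of the attacker's expected gain from choosing $a$ over $b$.

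**Lemma 1.** *An equilibrium exists. A pair $(x,g)$ is an equilibrium if and only if*
$$
xh=|h|\quad\text{and}\quad gf=|f|\qquad\text{a.e.}\tag{1}
$$
*If $f$ and $h$ are nonzero a.e. in some equilibrium, then that equilibrium is pure and is the only one.*

*Proof:* See Appendix A.

## III. PURE STRATEGY EQUILIBRIA

Under the assumptions of Section II, every noise falls into one of two cases.

**Theorem 1.**

1. *If $\lambda_0>0$ or $\sum_{k\ge1}k\lambda_k=\infty$, then for all $R$, $c$, and $\gamma$ the game has a unique equilibrium. It is pure, and each player has finitely many switching points.*
2. *If $\lambda_0=0$ and $\sum_{k\ge1}k\lambda_k<\infty$, then for all $R$ and $\gamma$ and every bounded interval $I$ there is a $c_0$ with the following property. For $c\ge c_0$, every equilibrium satisfies*
$$
\sigma_{\rm A}(\theta)=\frac12,\qquad \sigma_{\rm D}(p)=\frac12+\frac{R(p-\gamma)}{2c}\qquad\text{for a.e. }\theta,p\in I.
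$$
*In particular, there is no pure equilibrium at large capture costs.*

*Proof:* See Appendices C and D.

In the first case, the pure equilibrium can be very complicated.

**Theorem 2.** *Suppose that $\lambda_0=0$, $\sup_k k^2\lambda_k<\infty$, and $\sum_k k\lambda_k=\infty$. There is a constant $C$, depending on the noise, the prior, and $\gamma$, such that for every $n\ge1$, each player has at least $n^2/C-3$ switching points whenever*
$$
\frac cR\ge C\sum_{k=1}^n k\lambda_k .
$$
*Consequently, for every nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ there is a noise for which the unique equilibrium is pure at all costs, and each player has at least $\Psi(c/R)$ switching points for all large $c/R$.*

*Proof:* See Appendix E.

### A. Equilibrium Discussion

Consider $\lambda_0=0$ and $\lambda_k=k^{-\alpha}$ with $\alpha>1/2$. The choice $\alpha=1$ is logistic noise. All of these densities are infinitely differentiable, yet pure equilibria survive at every cost exactly when $\alpha\le2$. At the boundary $\alpha=2$, Theorem 2 shows that the number of switching points is at least exponential in $c/R$ for large $c/R$. A single Laplace term falls in the second case of Theorem 1.

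The threshold is not the one suggested by analytic continuation. When $\sum_k\lambda_k=\infty$, a nonzero function $Kx$ has isolated zeros, and purity follows quickly. For $1<\alpha\le2$, there are nonzero strategies $x$ for which $Kx$ vanishes on an interval, so the attacker is able to be perfectly unpredictable there. Theorem 1 says that it never chooses to be.

The following heuristic, which the proofs do not rely on, explains the series. On $(-A,A)$ the attacker's gain from the better target is smaller than the capture cost, so the players chase each other between the targets. Moving inward from an endpoint, the local frequency $\omega$ of their switching increases at a rate of order $\ell(\omega)^{-2}$, where $\ell=-\hat\varphi'/\hat\varphi$. The frequency therefore becomes infinite after a distance of order $\int^\infty\ell(\omega)^2d\omega$, and randomization begins there. For $\lambda_0=0$, this integral is finite exactly when $\sum_k k\lambda_k$ is.

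## IV. CONCLUDING REMARKS

For the noises and priors considered here, the disappearance of pure equilibria at high capture costs is governed by a single series. When pure equilibria persist, their number of switching points admits no bound that is uniform over the noise. We have not determined the critical cost in the convergent case. Asymmetric noise and priors with lighter tails, including Gaussian priors, are also outside the scope of our theorems.

## APPENDIX: PROOFS

### A. Proof of Lemma 1

Given $p=\gamma+t$, the attacker chooses $a$ with probability $(1+f(t))/2$ and is caught with probability $(1+f(t)g(t))/2$. Its expected payoff is therefore a constant plus
$$
\frac R2\int uf=\frac R2\int xh .
$$
This is affine and weak-\* continuous in each of $x$ and $g$, which range over the unit ball of $L^\infty$. The minimax theorem [18] gives an equilibrium. Pointwise optimization gives (1).

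If $f$ and $h$ are nonzero a.e., each player has a unique best response, and it is pure. Equilibrium strategies of a zero-sum game are interchangeable, so the equilibrium is unique. ∎

### B. Notation and Standard Facts

From now on, $(x,g)$ is an equilibrium, $L$ is a Lipschitz constant of $\log\mu$, and $D=d/dt$. The function $u$ is integrable. It is also bounded, since $\mu(t)\le e^L\int_t^{t+1}\mu$ and the prior has finite mean. By (1),
$$
u<0\text{ on }(-\infty,-A),\qquad u>0\text{ on }(A,\infty),\qquad uf=-|uf|\le-\mu\,(A-|t|)\,|f|\text{ on }(-A,A).\tag{2}
$$

Write $S(v;I)$ for the number of sign changes of $v$ on an interval $I$, ignoring zeros and null sets, and put $S(v)=S(v;\mathbb R)$. We use the following facts.

**(F1)** Convolution with a density of the form in Section II does not increase $S(v)$ for bounded $v$ [12]. For periodic $v$, it does not increase the number of sign changes per period, as one sees by taking long truncations.

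**(F2)** If $\lambda_0>0$, or if $\lambda_k>0$ for all $k\ge1$, then
$$
\mathcal D(Y;X):=\det[\varphi(y-z)]_{y\in Y,\,z\in X}>0
$$
for all finite sets $Y,X$ of equal size, listed in increasing order [13]. (For a Gaussian density, or a convolution of $N$ Laplace densities, all minors of order $N$ are positive. The composition formula preserves this when the remaining factors are included.)

Under the hypothesis of (F2), let $Y=\{y_1,\dots,y_m\}$ and $|X|=m+1$. Let $Q_X(s)$ be the determinant with columns $X$ and rows $s,y_1,\dots,y_m$, in this order. It is a linear combination of the functions $\varphi(s-z)$, $z\in X$. It changes sign exactly at the points of $Y$, its sign does not depend on $X$, and $|Q_X(s)|=\mathcal D(Y\cup\{s\};X)$ for $s\notin Y$. Integrating $Q_X$ against $v$ gives:

**(F3)** Under the hypothesis of (F2), if $v$ is bounded and not a.e. zero, then $Kv$ has at most $S(v)$ zeros.

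When $\lambda_0=0$, let $b_1,b_2,\dots$ be the nonzero terms of $\lambda_1,-\lambda_1,\lambda_2,-\lambda_2,\dots$. Let $K_k$ be convolution with the law of $b_k$ times a standard exponential variable. Then
$$
(1+b_kD)K_k=I,\qquad b_kDK_k=I-K_k,\tag{3}
$$
and $K$ is the product of the $K_k$, taken in pairs.

### C. Proof of Theorem 1, Part 1

It suffices to show that $f$ has finitely many zeros in $(-A,A)$. Indeed, (2) then gives $S(u)<\infty$. By (F3), $h$ has finitely many zeros, so $x=\operatorname{sign}h$ has finitely many sign changes. By (F3) again, $f$ has finitely many zeros, and Lemma 1 applies.

Suppose first that $\lambda_0>0$ or $\sum\lambda_k=\infty$. If $\lambda_0>0$, then $Kv$ is analytic for every bounded $v$. Otherwise, (3) gives
$$
\|D^iKv\|_\infty\le\|v\|_\infty\prod_{k\le i}2/|b_k| .
$$
Since $\sum|b_k|=\infty$, the Denjoy–Carleman theorem [17] shows that such a function is zero if all its derivatives vanish at one point. In either case, $Kv$ is identically zero or has isolated zeros. Since $\hat\varphi$ never vanishes, $K$ is injective on $L^\infty$ by Wiener's theorem. Thus $h$ has isolated zeros, so $|x|=1$ a.e., and so $f$ has isolated zeros.

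For the rest of this appendix section, assume that
$$
\lambda_0=0,\qquad \sum\lambda_k<\infty,\qquad\sum k\lambda_k=\infty .
$$
Let $Z_k$ be the sum of the Laplace terms of index greater than $k$. Let $\varphi_k$ be its density and $M_k=\hat\varphi_k$, so that
$$
\varphi_0=\varphi,\qquad(1-\lambda_{k+1}^2D^2)\varphi_k=\varphi_{k+1}.
$$
Put $M=M_0$ and
$$
\ell(\omega)=-\frac{M'(\omega)}{M(\omega)}=\sum_k\frac{2\lambda_k^2\omega}{1+\lambda_k^2\omega^2}.
$$
The function $\omega\ell(\omega)$ increases and $\ell(\omega)/\omega$ decreases. Hence $\ell$ changes by a factor of at most $2$ when $\omega$ does.

Let $N_f(t)$ and $N_h(t)$ count the zeros of $f$ and $h$ in $(-\infty,t]$. Let $N^\circ(t)$ count the zeros of $f$ in $(-A,t]$. These counts may be infinite.

The plan is to turn a lower bound on $N_f$ into a better one, by passing from $f$ to $x$ to $h$ to $u$ and back to $f$. We first exclude an accumulation of zeros at $-A$.

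**Lemma 2.** *There is a $t^\circ\in(-A,A)$ with $N^\circ(t^\circ)<\infty$.*

*Proof.* Suppose that $v$ is bounded and that $Kv$ vanishes to infinite order at $y$. Then $F=(Kv)1_{(-\infty,y)}$ is smooth with bounded derivatives, and
$$
\prod_{j\le k}(1-\lambda_j^2D^2)F=(\varphi_k*v)1_{(-\infty,y)} .
$$
Inverting these factors and letting $k\to\infty$ gives $F=K(v1_{(-\infty,y)})$. Since $F$ vanishes on $[y,\infty)$, (F3) shows that on $(-\infty,y)$ the function $v$ either vanishes a.e. or has infinitely many sign changes.

If the lemma fails, then $f$ vanishes to infinite order at $-A$. By the preceding paragraph and (1), $h$ has infinitely many zeros in $(-\infty,-A)$. These cannot accumulate at a finite point $y$, because $u<0$ on $(-\infty,y)$. So they tend to $-\infty$.

By Rolle's theorem, applied to each factor $1\pm\lambda_jD$, every $\varphi_k*u$ then has zeros tending to $-\infty$. Choose $k$ with $L\lambda_{k+1}<1$. For $s<-A$, the bound $u(t)\le\mu(t)(t+A)$ gives
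$$
(\varphi_k*u)(s)\le\mu(s)\Big((s+A)\,\mathbb Ee^{-L|Z_k|}+\mathbb E\big[|Z_k|e^{L|Z_k|}\big]\Big).
$$
This is negative for all sufficiently negative $s$, a contradiction. ∎

**A comparison lemma.** A *barrier* is a function $w=e^{\kappa t}W(t)$, where $\kappa>0$ and $W$ is a periodic step function with two values $W^+>0$ and $-W^-<0$. It comes with the following data.

- There are smooth periodic functions $W_k$, $k\ge0$. The functions $w_k=e^{\kappa t}W_k$ satisfy $w_{k+1}=w_k-\lambda_{k+1}^2w_k''$ for all $k$, and $w_k=\varphi_k*w$ for all large $k$.
- There are increasing *nodes* $p_j$, $j\in\mathbb Z$, tending to $+\infty$, with $(-1)^jW_0(p_j)>0$.
- There are infinitely many even $j>0$, called *anchors*, such that $W$ is continuous at $p_j$ and $W_k(p_j)$ is bounded below by a positive constant independent of $k$ and of the anchor.

Write $U=e^{\kappa t}W^+$ and $V=e^{\kappa t}W^-$.

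**Lemma 3.** *Let $w$ be a barrier, let $v$ be bounded, and let $J\subset(-\infty,\tau)$ be a bounded interval, possibly empty, with $S(w;J)\le2$. Suppose that*
$$
v\notin(-V,U)\ \text{ a.e. on }(-\infty,\tau)\setminus J,\qquad v\in[-V,U]\ \text{ a.e. on }(\tau,\infty).
$$
*Suppose also that, for some integer $j_0$, the function $Kv$ has at least $j-j_0$ zeros in $(-\infty,p_j]$ for every $j>j_0$. Then, for all large anchors $j$,*
$$
S(v;(-\infty,\tau))+S(w;(\tau,p_j))\ge j-j_0-7 .
$$

*Proof.* Fix $\Gamma>\max(\|v\|_\infty,U(\tau),V(\tau))$. Let $\tilde U=\min(U,\Gamma)$ and $\tilde V=\min(V,\Gamma)$ outside $J$, and let both vanish on $J$. Take a large anchor $j$, and put $N=j-j_0$ and $T=p_j$.

*Step 1: a function whose convolution vanishes at the nodes.* Map the set of functions $v'$ with $-\tilde V\le v'\le\tilde U$ to $\mathbb R^{N+1}$ by evaluating $Kv'$ at $p_{j_0+1},\dots,p_{j+1}$. The image is compact and convex, and it contains $0$. Choose $\tilde v$ so that the first $N$ coordinates vanish and the last is maximal.

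The image of $\tilde v$ is a boundary point. A supporting hyperplane shows that $\tilde v$ maximizes $\int Qv'$ for a nontrivial combination $Q$ of $N+1$ translates of $\varphi$. By (F2), $Q$ has at most $N$ zeros. Therefore
$$
\tilde v\in\{\tilde U,-\tilde V\}\ \text{a.e.},\qquad S(\tilde v)\le N,\qquad K\tilde v(p_i)=0\quad(j_0<i\le j).
$$

*Step 2: comparing $v$ with $\tilde v$.* Let $\zeta$ equal $v$ on $(-\infty,\tau)$ and $-\tilde v$ on $(\tau,\infty)$. We claim that $S(\zeta)\ge N$.

Suppose instead that $\zeta$ has $m<N$ sign changes, located at a set $Y$. Choose zeros $z_1<\dots<z_{m+1}$ of $Kv$ with $z_i\le p_{j_0+i}$. Let $X=\{z_i\}$ and $X'=\{p_{j_0+1},\dots,p_{j_0+m+1}\}$.

The positive function $r=Q_{X'}/Q_X$, defined off $Y$, is nondecreasing. To see this, move the points of $X$ to those of $X'$ one at a time, starting with the largest. For one move $X_1\to X_2$ and for $s<s'$, the Desnanot–Jacobi identity gives
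$$
\begin{aligned}
&\mathcal D(Y\cup\{s\};X_1)\,\mathcal D(Y\cup\{s'\};X_2)-\mathcal D(Y\cup\{s\};X_2)\,\mathcal D(Y\cup\{s'\};X_1)\\
&\qquad=\mathcal D(Y;X_1\cap X_2)\,\mathcal D(Y\cup\{s,s'\};X_1\cup X_2)>0 .
\end{aligned}
$$

Choose $r_*>0$ with $r\le r_*$ to the left of $\tau$ and $r\ge r_*$ to the right. Since $Kv$ vanishes on $X$ and $K\tilde v$ vanishes on $X'$,
$$
\int Q_X\,\big(v-(r/r_*)\tilde v\big)=0 .
$$
By the hypotheses on $v$, the bracket is a.e. either zero or of the same sign as $\zeta$. It is nonzero far to the right, where $|\tilde v|=\Gamma>|v|$. So the integrand has one sign and is not a.e. zero, a contradiction.

Thus $S(v;(-\infty,\tau))+S(\tilde v;(\tau,\infty))\ge N-1$. Together with $S(\tilde v)\le N$, this gives
$$
S(\tilde v;(-\infty,\tau))\le S(v;(-\infty,\tau))+1.\tag{4}
$$

*Step 3: comparing $\tilde v$ with $w$.* Put $F_k=w_k-\varphi_k*\tilde v$. These functions are bounded on $(-\infty,T]$. Since $|\tilde v|\le\Gamma$ and $j$ is a large anchor, $F_k(T)\ge1$ for every $k$.

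The function $F_0$ alternates in sign at the $N$ nodes, with absolute values greater than some $\delta\in(0,1)$. We show that every $F_k$ alternates at $N$ points ending with $T$, with absolute values greater than $\delta$.

Given such points for $F_k$, consider one other than $T$. Take the component of $\{\pm F_k>0\}$ containing it. If $\pm F_{k+1}=\pm(F_k-\lambda_{k+1}^2F_k'')$ were at most $\delta$ on this component, the maximum principle would give $\pm F_k\le\delta$ there, which is false. (For an unbounded component, first subtract $\varepsilon e^{-t/\lambda_{k+1}}$ and then let $\varepsilon\downarrow0$.) Choosing a new point in each component completes the induction.

For large $k$ we have $F_k=\varphi_k*(w-\tilde v)$. Fix $T'>T$ so that $W$ is constant near $[T,T']$. The contribution of $(T',\infty)$ to this convolution tends to zero uniformly on $(-\infty,T]$, because
$$
\mathbb E\big[e^{\kappa|Z_k|};\,|Z_k|>T'-T\big]\to0 .
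$$
Hence (F1) gives $S(w-\tilde v;(-\infty,T'))\ge N-1$.

Where $w-\tilde v$ is nonzero, it has the sign of $-\tilde v$ on $(-\infty,\tau)\setminus J$, and the sign of $w$ on $J$ and on $(\tau,\infty)$. The interval $J$ adds at most four sign changes, and the point $\tau$ adds at most one. So
$$
N-1\le S(\tilde v;(-\infty,\tau))+5+S(w;(\tau,T)).
$$
Combining this with (4) proves the lemma. ∎

The next lemma says that a corner in the lower bound for $N_f$ produces a gain for $N_h$.

**Lemma 4.** *Fix $B\ge1$. The following holds for all sufficiently large $\omega$ with $\ell(\omega)\ge\omega^{-3/4}$. Put $\xi=B/\ell(\omega)$. If $t_*,H\in\mathbb R$ and*
$$
\pi N_f(t)\ge\omega t+\xi|t-t_*|-H\quad\text{for all }t,
$$
*then $\pi N_h(\tau)\ge\omega\tau-H+B/200-9\pi$ for all $\tau$.*

*Proof.* Put $n=\omega\ell(\omega)\ge\omega^{1/4}$, $q=\lceil10n\rceil$, $\eta=\omega/q$, and $B'=B\cosh(1/10)$. Define
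$$
\Phi(t)=\omega t+B\sin\eta t,\qquad\Phi^*(t)=\omega t+B'\sin\eta t,\qquad W^\circ=\operatorname{sign}\cos\Phi .
$$
Both phases are increasing for large $\omega$. The function $W^\circ$ is even, has period $P=2\pi/\eta$, and has $2q$ sign changes per period.

*Step 1: convolution amplifies the modulation.* We show that, uniformly in $t$ as $\omega\to\infty$,
$$
KW^\circ(t)=\frac4\pi M(\omega)\Big(e^{-B\sinh(1/10)\cos\eta t}\cos\Phi^*(t)+o(1)\Big).\tag{5}
$$
The square wave has the boundedly convergent expansion
$$
W^\circ=\frac4\pi\sum_{m\ge1\text{ odd}}\frac{(-1)^{(m-1)/2}}m\cos m\Phi .
$$
In terms of Bessel functions,
$$
Ke^{im\Phi}=\sum_{j\in\mathbb Z}J_j(mB)\,M(m\omega+j\eta)\,e^{i(m\omega+j\eta)t},\qquad |J_j(z)|\le\min\Big(1,\frac{(z/2)^{|j|}}{|j|!}\Big).
$$
Divide by $M(\omega)$ and split the terms into three groups.

- *Terms with $|j|>mq/2$.* Here $|J_j(mB)|\le(eB/q)^{|j|}$. Also $1/M(\omega)\le\omega^n/M(1)\le n^{4n}/M(1)$, since $\nu\ell(\nu)\le n$ for $\nu\le\omega$. These terms total $O\big(n^{4n}(eB/10n)^{5n}\big)=o(1)$.
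- *Terms with $m\ge3$ and $|j|\le mq/2$.* Here $M(m\omega+j\eta)/M(\omega)\le(2/m)^n$, since $\nu\ell(\nu)\ge n$ for $\nu\ge\omega$. These terms total $O\big(q\sum_{m\ge3}(2/m)^n\big)=o(1)$.
- *Terms with $m=1$ and $|j|\le q/2$.* The ratio $M(\omega+j\eta)/M(\omega)$ is at most $e^{|j|/5}$, and it tends to $e^{-j/10}$ for each fixed $j$. By dominated convergence, these terms sum to $e^{i\omega t}\exp\big(iB\sin(\eta t+i/10)\big)+o(1)$.

Taking real parts gives (5). So $KW^\circ$ has sign $(-1)^j$ at the point $p_j^\circ$ defined by $\Phi^*(p_j^\circ)=j\pi$.

*Step 2: anchors.* Let $\varepsilon=\frac12\min_j|KW^\circ(p_j^\circ)|$, which lies in $(0,1)$, and put $G_k=\varphi_k*W^\circ-\varepsilon$. On $[0,P/2]$, the function $G_0$ alternates at $q+1$ points, starting with a plus sign.

This pattern passes from $G_k$ to $G_{k+1}=G_k-\lambda_{k+1}^2G_k''$. Indeed, take a maximum of $|G_k|$ in each corresponding sign component. By symmetry, a maximum at $0$ or $P/2$ is also a local maximum on $\mathbb R$.

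By (F1), $G_k$ has at most $q$ sign changes on $[0,P/2]$. Therefore $G_k(0)\ge0$, that is, $(\varphi_k*W^\circ)(0)\ge\varepsilon$ for all $k$.

*Step 3: comparison.* Choose $t_1$ with $\sin\eta(t_*-t_1)=-1$. Define
$$
w(t)=e^{\kappa(t-\tau)}W^\circ(t-t_1),\qquad w_k=\varphi_k*w,\qquad p_j=t_1+p_j^\circ .
$$
The function $e^{-\kappa(t-\tau)}w_k(t)$ differs from $(\varphi_k*W^\circ)(t-t_1)$ by at most $\mathbb E|e^{-\kappa Z_k}-1|$. This is $O(\kappa)$ uniformly in $k$. So, for small $\kappa>0$, $w$ is a barrier whose anchors are the positive multiples of $2q$.

Since $\xi\ge B'\eta$ and $\sin\eta(t-t_1)\le-1+\eta|t-t_*|$, the hypothesis gives
$$
\pi N_f(t)\ge\Phi^*(t-t_1)+\omega t_1+B'-H .
$$
We may assume that $N_h(\tau)<\infty$. Then $|x|=1$ a.e. on $(-\infty,\tau)$, and $S(x;(-\infty,\tau))\le N_h(\tau)$.

Apply Lemma 3 with $v=x$, $J=\emptyset$, and $j_0=\lceil(H-\omega t_1-B')/\pi\rceil$. At large anchors, $S(w;(\tau,p_j))\le j-\Phi(\tau-t_1)/\pi+1$. Hence
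$$
\pi N_h(\tau)\ge\Phi(\tau-t_1)+\omega t_1+B'-H-9\pi\ge\omega\tau+(B'-B)-H-9\pi .
$$
Finally, $B'-B\ge B/200$. ∎

The return from $h$ to $f$ loses only a constant.

**Lemma 5.** *Fix $d>0$. The following holds for all sufficiently large $\omega$ with $1/\omega\le\ell(\omega)\le d/(800\log\omega)$. If $\pi N_h(t)\ge\omega t-H$ for all $t$, then*
$$
\pi N^\circ(\tau)\ge\omega\tau-H-11\pi\qquad\text{for all }\tau\in[-A+d,A).
$$

*Proof.* We may assume that $N^\circ(\tau)<\infty$. Write $\ell=\ell(\omega)$ and $\kappa=1/(200\ell)$, so that $(4/d)\log\omega\le\kappa\le\omega/200$.

Let $W^\circ$ be the even, mean-zero function of period $2\pi/\omega$ defined on one period as follows. It equals $\mu(\tau)(A+\tau)$ for $|\omega t|<\alpha$, and $-\mu(\tau)(A-\tau)$ otherwise. The mean-zero condition determines $\alpha\in(0,\pi)$. Its Fourier coefficients $c_m$, $m\ne0$, are proportional to $\sin(m\alpha)/m$, so $|c_m|\le c_1$. Put
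$$
w=e^{\kappa(t-\tau)}W^\circ,\qquad w_k=e^{\kappa(t-\tau)}\sum_{m\ne0}c_mM_k(m\omega-i\kappa)e^{im\omega t}.
$$
The functions $w_k$ satisfy the required recursion. They equal $\varphi_k*w$ as soon as $\kappa\lambda_{k+1}<1$.

*Step 1: $w$ is a barrier.* By (F1), applied to $W^\circ$ minus any constant, $\varphi_k*W^\circ$ is monotone on $[0,\pi/\omega]$. It has mean zero and first Fourier coefficient $c_1M_k(\omega)>0$. Its positive and negative parts therefore each have mean at least $c_1M_k(\omega)/2$. So its value at $0$ is at least $c_1M_k(\omega)/2$, and its value at $\pi/\omega$ is at most $-c_1M_k(\omega)/2$.

It remains to show that
$$
\sum_{m\ne0}|M_k(m\omega-i\kappa)-M_k(m\omega)|\le M_k(\omega)/4.\tag{6}
$$
Let $m\ge1$, $z=m\omega-iy$ with $0\le y\le\kappa$, and $0<\nu\le m\omega-\kappa$. Taking real parts gives $|1+\lambda_j^2z^2|\ge1+\lambda_j^2\nu^2$ for every $j$. Hence
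$$
|M_k'(z)|\le\frac{|z|}{\nu}\,|M_k'(\nu)| .
$$
For $m=1$, take $\nu=\omega-\kappa$. This gives $|M_k'(z)|\le6\ell e^{2\kappa\ell}M_k(\omega)$.

For $m\ge2$, average over $\nu\in[(m-1)\omega,(m-\frac12)\omega]$, where $|z|/\nu\le3$. Since $M_k$ is decreasing, the resulting bounds sum to at most $6M_k(\omega)/\omega$.

So the left side of (6) is at most $12\kappa(\ell e^{2\kappa\ell}+1/\omega)M_k(\omega)$, which is less than $M_k(\omega)/4$. As $M_k(\omega)\ge M(\omega)$, the function $w$ is a barrier with nodes $p_j=j\pi/\omega$, and every positive even $j$ is an anchor.

*Step 2: comparison with $u$.* Here
$$
U=\mu(\tau)(A+\tau)e^{\kappa(t-\tau)},\qquad V=\mu(\tau)(A-\tau)e^{\kappa(t-\tau)} .
$$
For large $\omega$ we have $\kappa\ge L+2/d$. For $t>\tau$, the bounds $\mu(t)(t-A)\le u\le\mu(t)(t+A)$ then give $u\in[-V,U]$.

For a.e. $t\in(-A,\tau)$, either $u=-\mu(t)(A-t)\le-V$ or $u=\mu(t)(A+t)$. In the second case, $u\ge U$ whenever $t\ge-A+d/2$.

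Let $J=(-A-1/\omega,-A+1/\omega)$. For $t\le-A+d/2$ outside $J$,
$$
|u(t)|\ge\mu(\tau)e^{-L(\tau-t)}/\omega\ge2A\mu(\tau)e^{-\kappa(\tau-t)}\ge\max(U,V),
$$
because $(\kappa-L)d/2\ge\log(2A\omega)$ for large $\omega$. Also $S(w;J)\le2$.

Apply Lemma 3 with $v=u$ and $j_0=\lceil H/\pi\rceil$. Since $S(w;(\tau,p_j))\le j-\omega\tau/\pi+2$, we obtain
$$
\pi S(u;(-\infty,\tau))\ge\omega\tau-H-10\pi .
$$
By (2), $S(u;(-\infty,\tau))\le N^\circ(\tau)+1$. ∎

**Completion of Part 1.** Suppose that $f$ has infinitely many zeros in $(-A,A)$. Define
$$
\Theta(\omega)=\sup_{-A<t<A}\big(\omega t-\pi N^\circ(t)\big).
$$
By Lemma 2, $\Theta$ is finite. It is convex with slopes in $[-A,A]$, so the measure $\Theta''$ has total mass at most $2A$.

Put $d=(t^\circ+A)/2$. For large $\omega$ we have $\Theta(\omega)\ge\omega t^\circ-\pi N^\circ(t^\circ)>\omega(-A+d)$. So the supremum may be restricted to $[-A+d,A)$. Moreover,
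$$
\pi N_f(t)\ge\omega t-\Theta(\omega)\qquad\text{for all }t\in\mathbb R,\tag{7}
$$
because the right side is negative for $t\le-A$ and the left side is infinite for $t\ge A$.

Fix $B=200(20\pi+1)$. Let $\Omega$ be the set of all sufficiently large $\omega$ with
$$
\omega^{-3/4}\le\ell(\omega)\le d/(800\log\omega).
$$
For $\omega\in\Omega$, put $\xi=B/\ell(\omega)\le\omega/2$ and $H=\frac12\big(\Theta(\omega-\xi)+\Theta(\omega+\xi)\big)$.

Using (7) at both $\omega-\xi$ and $\omega+\xi$ gives the hypothesis of Lemma 4 for a suitable $t_*$. Lemmas 4 and 5 then yield
$$
\Theta(\omega)\le H-B/200+20\pi=H-1 .
$$
Consequently,
$$
\Theta''([\omega-\xi,\omega+\xi])\ge2/\xi=2\ell(\omega)/B\qquad(\omega\in\Omega).
$$

Multiply by $\ell(\omega)$ and integrate over $\Omega$. For fixed $\nu$, the condition $|\omega-\nu|\le B/\ell(\omega)$ with $\omega\in\Omega$ forces $\ell(\omega)/\ell(\nu)\in[\frac12,2]$. The integral of $\ell(\omega)$ over such $\omega$ is therefore at most $8B$. Fubini's theorem gives
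$$
\int_\Omega\ell^2\le8AB^2.\tag{8}
$$

On the other hand, $\omega\ell(\omega)\ge\#\{k:\lambda_k\omega\ge1\}$, so
$$
\int_0^\infty\ell^2\ge\sum_{j,k}\min(\lambda_j,\lambda_k)=\sum_k(2k-1)\lambda_k=\infty .
$$
Bounded sets, and the set where $\ell<\omega^{-3/4}$, contribute only a finite amount. This contradicts (8) if $\ell(\omega)\le d/(800\log\omega)$ for all large $\omega$.

Otherwise, note that $\int_0^\infty\ell(\omega)\,d\omega/\omega=\pi\sum\lambda_k<\infty$, so $\liminf\ell(\omega)\log\omega=0$. By continuity, there are arbitrarily large $\omega$ with $\ell(\omega)=d/(3200\log\omega)$. For these, $[\omega,2\omega]\subset\Omega$, and this interval contributes at least a constant times $\omega/\log^2\omega$. This again contradicts (8). ∎

### D. Proof of Theorem 1, Part 2

Until the last step, assume only that $\lambda_0=0$ and $\sup_kk^2\lambda_k<\infty$. By monotonicity, the latter follows from $\sum k\lambda_k<\infty$.

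For a set $S$ of indices, let $K_S=\prod_{k\in S}K_k$. For finite $S$, let $B_S=\prod_{k\in S}b_kK_k$. Define
$$
\beta_k(\omega)=\min(|b_k|,1/\omega),\qquad\Lambda(\omega)=\sum_k\beta_k(\omega),\qquad G(\omega)=\sum_k\log(1+|b_k|\omega).
$$
We will show that the energy
$$
\mathcal E(r)=\int_{-r}^r\big(|h|+|uf|\big)
$$
vanishes on a smaller interval. The first lemma turns smallness of $f$ into smallness of the partial convolutions of $x$.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that the following holds. If $\omega\ge1/\lambda_1$ and*
$$
\int_{|s-t|\le7\omega\Lambda(\omega)^2}|f(s)|\,ds\le\omega^{-1}e^{-3G(\omega)},
$$
*then $|B_Sx(t)|\le\prod_{k\in S}C_0\beta_k(\omega)$ for every nonempty finite $S$.*

*Proof.* We drop the argument $\omega$, and $C$ denotes absolute constants. Note that $\Lambda\ge1/\omega$. Write $\operatorname{sinc}y=\sin y/y$.

Convolve $1_{[-4\Lambda,4\Lambda]}$ with the uniform density on $[-\Lambda,\Lambda]$, and then with the uniform densities on all the intervals $[-2\beta_k,2\beta_k]$. The result $\chi$ takes values in $[0,1]$, equals $1$ on $[-\Lambda,\Lambda]$, and vanishes outside $[-7\Lambda,7\Lambda]$.

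Let $\rho$ be the probability density proportional to $\omega\operatorname{sinc}^4(\omega t/4)\chi(t)$. Its normalizing factor is at most $C$, and $\int|t|\rho\le C/\omega$. The Fourier transform of $\omega\operatorname{sinc}^4(\omega t/4)$ is supported in $[-\omega,\omega]$ and has $L^1$ norm $C\omega$.

For $|\nu|\le\omega$ and all real $\xi$ and $y$,
$$
|1+ib_k(\nu+\xi)|\le(1+|b_k|\omega)^2\sqrt{1+\beta_k^2\xi^2},\qquad\sqrt{1+y^2}\,|\operatorname{sinc}2y|\le1 .
$$
The second inequality is immediate for $y^2\ge1/3$. For smaller $y$, it follows from $|\operatorname{sinc}2y|\le\cos y$ and $|\tan y|\ge|y|$. Since $\hat\rho$ is a convolution of two transforms, these bounds give
$$
\int|\hat\rho(\nu)|\prod_k|1+ib_k\nu|\,d\nu\le C\omega e^{2G}\int\Big|\frac{\sin4\Lambda\xi}{\xi}\operatorname{sinc}\Lambda\xi\Big|\,d\xi\le C\omega e^{2G}.
$$
Thus $\rho_S=\prod_{k\notin S}(1+b_kD)\rho$ exists as a uniform limit of finite products. It is supported in $[-7\Lambda,7\Lambda]$, is bounded by $C\omega e^{2G}$, and satisfies $\rho*K_Sx=\rho_S*f$. Since $\prod_S|b_k|\le e^G\prod_S\beta_k$, we get
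$$
|\rho*B_Sx(s)|\le C\omega e^{3G}\prod_{k\in S}\beta_k\int_{s-7\Lambda}^{s+7\Lambda}|f|.\tag{9}
$$

Let $\mathcal Hv=v-\rho*v$. This operator is $D$ composed with convolution by a function of $L^1$ norm $\int|t|\rho$. By (3), $\mathcal Hb_kK_k$ therefore has norm at most $C/\omega$ on $L^\infty$.

Let $m\le\omega\Lambda$ be the number of $k\in S$ with $|b_k|>1/\omega$. Pairing each of these factors with one copy of $\mathcal H$ gives
$$
|\mathcal H^mB_Sx|\le C^m\prod_{k\in S}\beta_k .
$$
If $m=0$, we are done. Otherwise, $I-\mathcal H^m$ is convolution with $\rho$, followed by $I+\mathcal H+\dots+\mathcal H^{m-1}$. The latter is convolution with a measure of total variation at most $2^m$, supported within $7(m-1)\Lambda$ of the origin. By (9) and the hypothesis,
$$
|(I-\mathcal H^m)B_Sx(t)|\le C2^m\prod_{k\in S}\beta_k .
$$
Adding the two bounds proves the lemma. ∎

The second lemma turns these bounds into decay of the energy.

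**Lemma 7.** *Let $\gamma_k>0$ satisfy $\gamma_k\ge|b_k|$ for all but finitely many $k$. Put $\Gamma=\sum\gamma_k$ and $\Gamma^*=\sum\gamma_k\log2k$, and assume $\Gamma^*<\infty$. Suppose that $r\le A$ and that $|B_Sx|\le\prod_S\gamma_k$ on $[-r,r]$ for every nonempty finite $S$. Then, for $0<\varepsilon\le1/2$,*
$$
\mathcal E(r')\le\varepsilon\,\mathcal E(r),\qquad\text{where }r'=r-C_1\big(\Gamma\log(1/\varepsilon)+\Gamma^*\big),
$$
*provided that $r'>0$. Here $C_1$ is an absolute constant.*

*Proof.* Let $e_i=\sum_{|S|=i}\prod_S\gamma_k$. For $i\ge2$, put
$$
d_i=\frac{12}i\sum_{k>i/2}\gamma_k+2^{-i}\Gamma .
$$
A set of $i$ indices contains at least $i/2$ indices greater than $i/2$. Hence $e_i\le d_ie_{i-1}/6$. Also $d_i\le7\Gamma$, and $\Delta:=\sum_{i\ge2} d_i\le C\Gamma^*$ for an absolute constant $C$.

Put $\kappa=1/(14\Gamma)$ and
$$
\psi_0(t)=\max\big(\varepsilon,\,e^{-\kappa(|t|-r'-\Delta)_+}\big)-\varepsilon .
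$$
Let $\psi$ be the convolution of $\psi_0$ with the uniform densities on all the intervals $[-d_i,d_i]$. Then $\psi\ge0$, and $\psi=1-\varepsilon$ on $[-r',r']$. Its support lies in $[-r,r]$ if $C_1$ is large enough.

To bound $\psi^{(i)}$, place one derivative on $\psi_0$ and one on each of the densities with indices $2,\dots,i$. Since $|\psi_0'|\le\kappa(\psi_0+\varepsilon)$, a shift by at most $2d_j$ changes $\psi_0+\varepsilon$ by a factor of at most $e^{2\kappa d_j}\le e$. Hence
$$
|\psi^{(i)}|\le\kappa\prod_{j=2}^i\frac e{d_j}\,(\psi+\varepsilon),\qquad\text{and so}\qquad\sum_{i\ge1}e_i|\psi^{(i)}|\le\frac{\psi+\varepsilon}7.\tag{10}
$$

By (3) and the Leibniz rule,
$$
\prod_{k\le n}(1+b_kD)(\psi f)=\sum_{S\subset\{1,\dots,n\}}\psi^{(|S|)}B_SK_{\{k>n\}}x .
$$
Invert the factors on the left, integrate against $u$, and let $n$ exhaust the indices. The sum is dominated, by (10) and the bound $\prod_S|b_k|\le\text{const}\cdot\prod_S\gamma_k$. We obtain
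$$
\int\psi uf=\int\psi xh+\sum_{S\ne\emptyset}\int h\,\psi^{(|S|)}B_Sx .
$$
Now (1), (2), and (10) give
$$
\int\psi\,\big(|h|+|uf|\big)\le\frac17\int_{-r}^r(\psi+\varepsilon)|h| .
$$
Thus $6(1-\varepsilon)\mathcal E(r')\le\varepsilon\mathcal E(r)$, which proves the lemma. ∎

**Iteration.** Constants may now depend on the noise, the prior, and $\gamma$, but not on $A$ or on the equilibrium. For $j\ge0$, put
$$
\omega_j=2^j/\lambda_1,\qquad\varepsilon_j=\omega_j^{-1}e^{-3G(\omega_j)} .
$$

We have $\mathcal E(A)\le2\|u\|_1\le2(A+\mathbb E|p-\gamma|)$. Lemma 7 always applies with $\gamma_k=|b_k|$. It gives an $\eta>0$ such that $\mathcal E(A/2)\le e^{-\eta A}$ for all large $A$.

Put $r_0=\eta'A$, where $\eta'=\min\{1/2,\ \eta/(2L+1)\}$, and let $\mu_*=\min_{|t|\le r_0}\mu(t)$. Since $\mu_*\ge\mu(0)e^{-Lr_0}$, for all large $A$ we have
$$
\mathcal E(r_0)\le\mu_*\varepsilon_0,\qquad r_0\le A-1 .
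$$
For a sufficiently large absolute constant $C_2$, define
$$
\Delta_j=C_2\Big(\omega_j\Lambda(\omega_j)^2+\sum_k\beta_k(\omega_j)\log2k\Big),\qquad r_{j+1}=r_j-\Delta_j .
$$
We claim that, as long as $r_{j+1}>0$,
$$
\mathcal E(r_{j+1})\le\mu_*\varepsilon_{j+1},\qquad|B_{\{1\}}x|\le C_0/\omega_j\ \text{ on }[-r_{j+1},r_{j+1}].\tag{11}
$$

Suppose that $\mathcal E(r_j)\le\mu_*\varepsilon_j$. By (2), $\int_{-r_j}^{r_j}|f|\le\varepsilon_j$. So Lemma 6 applies at every $t$ with $|t|\le r_j-7\omega_j\Lambda(\omega_j)^2$, which gives the second bound in (11).

Since $G(2\omega)-G(\omega)\le\omega\Lambda(\omega)$ and $\omega_j\Lambda(\omega_j)\ge1$,
$$
\log2\le\log(\varepsilon_j/\varepsilon_{j+1})\le4\omega_j\Lambda(\omega_j).
$$
Lemma 7, with $\gamma_k=C_0\beta_k(\omega_j)$ and $\varepsilon=\varepsilon_{j+1}/\varepsilon_j$, gives the first bound in (11).

It remains to sum the $\Delta_j$. First,
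$$
\sum_j\beta_k(\omega_j)\le|b_k|\big(3+\log_2(\lambda_1/|b_k|)\big)\le Ck^{-3/2},
$$
so the second terms of the $\Delta_j$ have a finite sum.

Next, let $m(\nu)=\#\{k:|b_k|>1/\nu\}$. Then $\Lambda(\omega)=\int_\omega^\infty m(\nu)\nu^{-2}d\nu$. Since $\Lambda$ is nonincreasing, Hardy's inequality gives
$$
\sum_j\omega_j\Lambda(\omega_j)^2\le2\int_0^\infty\Lambda^2\le8\int_0^\infty\frac{m(\nu)^2}{\nu^2}\,d\nu=8\sum_k(2k-1)|b_k|.\tag{12}
$$

**Completion of Part 2.** If $\sum k\lambda_k<\infty$, then $\sum_j\Delta_j<\infty$. So $r_\infty=\eta'A-\sum_j\Delta_j$ tends to infinity with $A$. By (11), $f=h=0$ on $(-r_\infty,r_\infty)$.

Applying $\prod_{k\le n}(1+b_kD)$ shows that $K_{\{k>n\}}x$ and $K_{\{k>n\}}u$ vanish on this interval. As $n$ exhausts the indices, these functions converge to $x$ and $u$ in $L^1_{\rm loc}$. Hence $x=0$ and $g(t)=t/A$ a.e. on the interval. These are the stated strategies. ∎

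### E. Proof of Theorem 2

The iteration of Appendix D applies. Let $j_*$ be the largest integer with $2^{j_*}\le n^2$.

Split $\Lambda$ into the contribution of $\lambda_1,\dots,\lambda_n$ and the rest. The rest is at most $C/n$, and $\sum_{j\le j_*}\omega_j/n^2\le C$. Applying (12) to the first part gives
$$
\sum_{j\le j_*}\Delta_j\le C\sum_{k\le n}k\lambda_k ,
$$
where constant terms have been absorbed using $\lambda_1>0$.

If the constant in the theorem is large enough, then $A$ is large enough to start the iteration, and $r_{j_*+1}\ge1$. By (11), the function $y=B_{\{1\}}x$ satisfies $|y|\le C/n^2$ on $[-1,1]$. By (3), $x=y'+y/b_1$. Therefore
$$
\Big|\int_s^tx\Big|\le C/n^2\qquad(-1\le s<t\le1).
$$

By Theorem 1, $x$ is a step function with values $\pm1$. It cannot be constant on a subinterval of $[-1,1]$ longer than $C/n^2$, so $S(x)\ge n^2/C-1$. By (1), (F1), and (2),
$$
S(x)=S(h)\le S(u)\le S(g)+2 .
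$$
This proves the bound for both players.

For the last statement, choose integers $0=n_0<n_1<n_2<\cdots$ with $n_i\ge\Psi(i^2)+i+3$ for $i\ge1$. Choose them to grow so quickly that the sums
$$
H_i=\sum_{n_{i-1}<k\le n_i}\frac1k
$$
are increasing and at least $1$. Put $\lambda_0=0$ and $\lambda_k=1/(H_ik^2)$ for $n_{i-1}<k\le n_i$.

This sequence is decreasing, satisfies $k^2\lambda_k\le1$, and has $\sum_{k\le n_i}k\lambda_k=i$. By Theorem 1, the equilibrium is unique and pure at every cost.

Let $C$ be the constant just obtained for this noise, and put $i=\lfloor A/C\rfloor$. For large $A$, we have $i\ge C$ and $i^2\ge A$. Each player then has at least
$$
n_i^2/C-3\ge n_i-3\ge\Psi(i^2)\ge\Psi(A)
$$
switching points. ∎
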